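# The Longstaff–Schwartz method with many exercise dates: stability and collapse of regression on a partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Longstaff–Schwartz method when the number $L$ of exercise dates tends to infinity and the regressors are indicators of cubes of side $\delta$. If the future cash flow is regressed, the method can fail completely: for the at-the-money Black–Scholes put, the computed price tends to zero as $\delta\to0$ and $\delta^2L\to\infty$, even with exact expectations. If the current payoff is first subtracted from the cash flow, errors do not accumulate. For a Brownian state and a nonnegative bounded Lipschitz payoff with Laplacian bounded below, the approximation error is $O(\sqrt\delta)$ uniformly in $L$. If the payoff also satisfies a non-flatness condition in the money, the complete algorithm, run on a single set of $N$ paths, has expected error at most $C\sqrt\delta+(\delta^{-1}\log(LN))^CN^{-1/18}$. A given accuracy is thus reached with a number of regressors independent of $L$ and a number of paths polylogarithmic in $L$. The hypotheses cover basket puts in the multidimensional Black–Scholes model.

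**Key words:** American options, optimal stopping, least squares Monte-Carlo, error propagation, empirical processes

**JEL Classification:** C15, C63, G13

**Mathematics Subject Classification (2020):** 91G60, 60G40, 65C05

## 1 Introduction

Pricing an American option by the method of Longstaff and Schwartz [12] involves three choices: $L$ exercise dates, $m$ regressors and $N$ simulated paths. Clément, Lamberton and Protter [6] analyzed the method for fixed $L$. They proved convergence as $m\to\infty$ and, for fixed $m$, a law of large numbers and a central limit theorem in $N$. For the accumulation of errors as $L$ grows, they refer to the discussion of a different algorithm in [14]. Since the American price is obtained only as $L\to\infty$, one would like to know whether a good choice of $m$ and $N$ remains good when dates are added.

Later work lets $m$ and $N$ grow together (see [3, 7, 10, 17, 18]), but the general error estimates deteriorate quickly with $L$. The bound of Zanger [17] for polynomial regression contains a factor $5^L$. As Belomestny, Kaledin and Schoenmakers [4] observe, it gives no polynomial bound on the cost of the continuous time problem. A subexponential dependence on $L$ is obtained in [16] for certain approximating sets. Polynomial dependence is known for other schemes, such as value iteration [14], quantization [2] and a weighted stochastic mesh [4]. We know of no earlier result in which the Longstaff–Schwartz recursion reaches a prescribed accuracy for every $L$ with a fixed number of regressors.

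The aim of this paper is to prove such a result for regression on the indicators of cubes of side $\delta$. Local regression in this context goes back to Tilley [13]; see also [5]. The recursion has two forms. The *cash flow form*, analyzed in [6], regresses the future cash flow and compares the result with the current payoff. The *timing value form*, used for instance by Gramacy and Ludkovski [11], regresses their difference and looks at the sign of the result. We show that the two forms behave in opposite ways as $L\to\infty$.

The cash flow form collapses. With exact expectations, it prices the at-the-money Black–Scholes put at $O(\delta+\delta^{-1}L^{-1/2})$ (Theorem 3.3). Hence the convergence in $m$ proved in [6] is not uniform in $L$, and the two limits cannot be exchanged.

The timing value form is stable. We prove an error bound without any factor depending on $L$, valid for every bounded adapted payoff (Theorem 3.1). For a Brownian state and a nonnegative bounded Lipschitz payoff with Laplacian bounded below, the same argument gives an error $O(\sqrt\delta)$ (Theorem 3.2). Our main result, Theorem 4.1, concerns the complete algorithm, in which the same paths serve for all the regressions and for the final average. Under an additional non-flatness condition, its expected error is at most
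$$C\sqrt\delta+\big(\delta^{-1}\log(LN)\big)^C N^{-1/18}.$$
The same bound holds for the loss of the exercise strategy which the algorithm produces. No margin condition, absence of ties or regularity of the exercise boundary is assumed. The constant $C$ depends on the dimension, we do not claim that the exponents are sharp, and polynomial regressors are not covered.

As in [6], the hardest point is that the exercise decisions depend on the paths to which they are applied. A union bound over all exercise rules needs $N$ to grow linearly in $L$. We decompose the error according to time scales. On long scales, we prove an estimate which is uniform over all rules. On short scales, we use a property of the algorithm itself: because it reuses its paths, the dates at which it exercises in a given cube form a sparse set, comparable to the zero set of a Brownian motion.

Section 2 describes the algorithm and the assumptions. Section 3 treats exact expectations, and Sect. 4 treats the Monte-Carlo procedure.

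## 2 The algorithm and the assumptions

### 2.1 Description of the algorithm

Let $(Z_j)_{0\le j\le L}$ be a discounted payoff process, adapted to a filtration $(\mathcal F_j)$. Its Snell envelope is given by $U_L=Z_L$ and $U_j=\max(Z_j,\mathbb E(U_{j+1}|\mathcal F_j))$. The Longstaff–Schwartz recursion starts from $\tau_L=L$ and chooses $\tau_j\in\{j,\tau_{j+1}\}$. If $\Pi_j$ is the orthogonal projection on the regressors at date $j$, it sets $\tau_j=j$ when
$$Z_j\ge \Pi_j(Z_{\tau_{j+1}})\quad\text{(cash flow form)},\qquad\text{or}\qquad \Pi_j(Z_{\tau_{j+1}}-Z_j)\le0\quad\text{(timing value form)}.$$

Except in Sects. 3.1 and 3.3, we use the following model. Let $B$ be a standard Brownian motion in $\mathbb R^d$, let $L\ge2$, and put
$$h=1/L,\qquad t_j=jh,\qquad X_j=B_{t_j},\qquad Z_j=f(t_j,X_j).$$
The filtration is that of $X$.

Fix $0<\delta\le1/4$. The *cubes* of the partition are the sets $\delta(k+[0,1)^d)$, $k\in\mathbb Z^d$. Let $R=1+\sqrt{2\log(1/\delta)}$. For $1\le j\le L-1$, let $\mathcal A_j$ be the family of cubes $A$ such that
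$$A\subset[-R\sqrt{t_j},R\sqrt{t_j}]^d\qquad\text{and}\qquad f(t_j,\cdot)>0\ \text{on } A .$$
The regressors at date $j$ are the indicators of these cubes. Thus we ignore the tails of $X_j$ and, as in [12], regress only in the money. Altogether at most $m=(2R/\delta)^d$ cubes are used, and $\mathcal A_j$ is empty when $t_j<t_*:=\delta^2/R^2$.

A *rule* $\pi$ is a choice of subfamilies $\pi_j\subset\mathcal A_j$, $1\le j\le L-1$. A date $j$ is a *stop* of a path if $X_j$ lies in a cube of $\pi_j$, or if $j=L$. We write $\tau_j$ for the first stop in $[j,L]$ and $Y_j^\pi=Z_{\tau_j}$. The superscript is omitted when the rule is clear.

Let $X^{(1)},\dots,X^{(N)}$ be independent copies of $X$, with $N\ge2$. For a functional $F$ of a path, put
$$PF=\mathbb EF(X),\qquad P_NF=\frac1N\sum_{n=1}^NF(X^{(n)}).$$
If $F$ also depends on the sample, $P$ integrates over the path $X$ only.

The algorithm constructs a rule $\hat\pi$ backwards in time, by
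$$\hat\pi_j=\big\{A\in\mathcal A_j:\ P_N\big[\mathbf 1_A(X_j)(Y^{\hat\pi}_{j+1}-Z_j)\big]\le0\big\}. \tag{2.1}$$
These are the cubes whose least squares coefficient is nonpositive, the coefficient of an empty cube being zero. The output is
$$U_0^{\delta,N}=\max(Z_0,P_NY_1^{\hat\pi}).$$
The associated strategy exercises at date $0$ if $Z_0\ge P_NY_1^{\hat\pi}$ and follows $\hat\pi$ otherwise. We denote its true value by $\underline U_0^{\delta,N}$. This is $Z_0$ in the first case and $PY_1^{\hat\pi}$ in the second.

Replacing $P_N$ by $P$ in (2.1) defines a deterministic rule $\bar\pi$ and a value $U_0^\delta=\max(Z_0,PY_1^{\bar\pi})$.

For $\hat\pi$, the definition (2.1) gives, for $1\le j\le L-1$,
$$P_N[\mathbf 1_A(X_j)(Y_{j+1}-Y_j)]\le0\quad\text{for every cube }A, \tag{2.2}$$
$$P_N[\mathbf 1_A(X_j)(Y_j-Z_j)]\ge0\quad\text{for }A\in\mathcal A_j. \tag{2.3}$$
The rule $\bar\pi$ satisfies the same inequalities with $P$ in place of $P_N$.

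### 2.2 Assumptions and notation

We consider the following conditions, where $\Lambda\ge1$ is a constant.

$\mathbf{A_1}$: $0\le f\le\Lambda$, and $f$ is $\Lambda$-Lipschitz on $[0,1]\times\mathbb R^d$.

$\mathbf{A_2}$: For every $t$, $\Delta_xf(t,\cdot)\ge-\Lambda$ in the sense of distributions.

$\mathbf{A_3}$: If $f(t,\cdot)>0$ on an axis-parallel cube of centre $x$ and side $s\le1$, then its oscillation on that cube is at least $\Lambda^{-1}s^\Lambda e^{-\Lambda|x|}$.

**Remark 2.1** Consider a Black–Scholes model $S^i=S_0^i\exp(b_it+(\sigma x)_i)$ with $\sigma$ invertible, and let $f=e^{-rt}(K-g(S))^+$. The three conditions hold when $g$ is a weighted arithmetic mean, a weighted geometric mean or the minimum. For the means, $\log g(S)$ has bounded first and second derivatives in $(t,x)$, and $y\mapsto(K-e^y)^+$ is Lipschitz and semiconvex. The put on the minimum is a maximum of single-asset puts. This gives $A_1$ and $A_2$. For $A_3$, note that adding $s\sigma^{-1}(1,\dots,1)$ to $x$ multiplies $g(S)$ by $e^s$.

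The letters $c,C$ denote positive constants which depend only on $d$ and $\Lambda$ and may change from line to line. We write $\xi,\xi'$ for independent standard Gaussian vectors. Conditions $A_1$ and $A_2$ imply
$$\mathbb Ef(s,x+\sqrt h\,\xi)\ge f(t,x)-Ch\qquad\text{when }|s-t|\le h. \tag{2.4}$$
Let $U^{\rm Am}$ be the value of the continuous time problem on $[0,1]$. Rounding stopping times up to the next date shows that, under $A_1$,
$$0\le U^{\rm Am}-U_0\le C/\sqrt L. \tag{2.5}$$

## 3 Convergence with exact expectations

### 3.1 A general inequality

Here $Z$ is any adapted process with values in $[0,\Lambda]$. Define
$$v_j=U_j-Z_j,\qquad \alpha_j=U_j-\mathbb E(U_{j+1}|\mathcal F_j),\qquad \mathrm{MV}(Z)=\sum_{j=0}^{L-1}\big\|\mathbb E(Z_{j+1}-Z_j|\mathcal F_j)\big\|_1 .$$
The variables $v_j$ and $\alpha_j$ are nonnegative and satisfy $v_j\alpha_j=0$. If $Z$ is obtained by sampling a quasimartingale, its mean variation $\mathrm{MV}(Z)$ is bounded independently of $L$. The total mass $\sum_j\mathbb E\alpha_j=\mathbb E(U_0-Z_L)$ is at most $\Lambda$.

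**Theorem 3.1** *Let $\mathcal G_j\subset\mathcal F_j$ be $\sigma$-fields. Put $\tau_L=L$, and for $j<L$ put $\tau_j=j$ if $\mathbb E(Z_{\tau_{j+1}}-Z_j|\mathcal G_j)\le0$ and $\tau_j=\tau_{j+1}$ otherwise. Then*
$$(\mathbb EU_0-\mathbb EZ_{\tau_0})^2\le2\,\mathrm{MV}(Z)\max_{j<L}\|v_j-\mathbb E(v_j|\mathcal G_j)\|_\infty+2\Lambda\sum_{j<L}\|\alpha_j-\mathbb E(\alpha_j|\mathcal G_j)\|_1 .$$

The proof rests on a lemma which holds for arbitrary exercise decisions. Its second part is a probabilistic counterpart of the energy estimates for variational inequalities (see Falk [8]).

**Lemma 3.1** *Let $\Gamma_j\in\mathcal F_j$ for $j<L$. Put $\tau_L=L$, $\tau_j=j$ on $\Gamma_j$ and $\tau_j=\tau_{j+1}$ on $\Gamma_j^c$. Define*
$$u_j=\mathbb E(Z_{\tau_{j+1}}|\mathcal F_j)-Z_j,\qquad \mu_j=u_j\mathbf 1_{\Gamma_j},\qquad w_j=u_j\mathbf 1_{\Gamma_j^c}.$$
*Then $\sum_{j<L}\|\mu_j\|_1\le\mathrm{MV}(Z)$ and, for every $i<L$,*
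$$(\mathbb EU_i-\mathbb EZ_{\tau_i})^2\le2\sum_{j=i}^{L-1}\mathbb E(v_j\mu_j-\alpha_jw_j). \tag{3.1}$$

*Proof* Put $w_L=0$. For all $j$ we have $w_j=\mathbb E(Z_{\tau_j}|\mathcal F_j)-Z_j$, so that $u_j=\mathbb E(Z_{j+1}-Z_j+w_{j+1}|\mathcal F_j)$. Therefore
$$\|\mu_j\|_1+\|w_j\|_1=\|u_j\|_1\le\|\mathbb E(Z_{j+1}-Z_j|\mathcal F_j)\|_1+\|w_{j+1}\|_1 .$$
Summing over $j$ proves the first assertion.

Let $e_j=v_j-w_j=U_j-\mathbb E(Z_{\tau_j}|\mathcal F_j)$. Then $e_L=0$ and $e_j-\mathbb E(e_{j+1}|\mathcal F_j)=\alpha_j+\mu_j$. Since $x^2-y^2\le2x(x-y)$ and $v_j\alpha_j=w_j\mu_j=0$,
$$e_j^2-\big(\mathbb E(e_{j+1}|\mathcal F_j)\big)^2\le2(v_j-w_j)(\alpha_j+\mu_j)=2(v_j\mu_j-\alpha_jw_j).$$
Take expectations, apply Jensen's inequality and sum over $j\ge i$. □

*Proof of Theorem 3.1* Apply the lemma with $\Gamma_j=\{\mathbb E(u_j|\mathcal G_j)\le0\}$. Then $\mathbb E(\mu_j|\mathcal G_j)\le0\le\mathbb E(w_j|\mathcal G_j)$. Hence the right side of (3.1) does not decrease if $v_j$ is replaced by $v_j-\mathbb E(v_j|\mathcal G_j)$ and $\alpha_j$ by $\alpha_j-\mathbb E(\alpha_j|\mathcal G_j)$. We conclude with $\sum_j\|\mu_j\|_1\le \mathrm{MV}(Z)$ and $|w_j|\le\Lambda$. □

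### 3.2 The Brownian case

**Theorem 3.2** *Under $A_1$ and $A_2$, we have $0\le U_0-U_0^\delta\le C\sqrt\delta$ for every $L\ge2$.*

We prove an estimate for an arbitrary rule, which will be needed again in Sect. 4. Write $v_j=v(j,X_j)$, where
$$v(j,x)=\sup_{\tau\le L-j}\mathbb Ef(t_j+\tau h,x+X_\tau)-f(t_j,x).$$
By $A_1$ and truncation of stopping times, $|v(j,x)-v(i,y)|\le C(|x-y|+|t_j-t_i|^{1/2})$.

We approximate $v$ by a step function. Let $k_*$ be the largest integer $k\ge0$ with $2^kh\le t_*/2$, or $k_*=0$ if there is none. Write $[j]_k=2^k\lfloor j2^{-k}\rfloor$. With $j'=[j]_{k_*}$, define
$$\psi_j(x)=v(j',\text{centre of the cube containing }x)\,\mathbf 1_{\{t_{j'}\ge t_*/2\}},\qquad\Psi_j=\psi_j(X_j).$$
Then $0\le\Psi_j\le\Lambda$, $\Psi_0=0$, and $|\Psi_j-v_j|\le C\delta$ when $t_j\ge t_*$. For a rule $\pi$, put
$$G^\pi=\sum_{j=1}^{L-1}\Psi_j\,(Y^\pi_{j+1}-Y^\pi_j).$$

**Lemma 3.2** *Under $A_1$ and $A_2$, every rule $\pi$ satisfies*
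$$(\mathbb EU_1-PY_1^\pi)^2\le C\delta+2PG^\pi+C\max_{1\le j<L}\sum_{A\in\mathcal A_j}\big(P[\mathbf 1_A(X_j)(Y_j^\pi-Z_j)]\big)^- .$$

*Proof* We apply (3.1) with $i=1$ and $\Gamma_j=\{j\text{ is a stop}\}$. By (2.4), $\mathbb E(Z_{j+1}-Z_j|\mathcal F_j)\ge-Ch$. Since $Z$ is bounded and $U_{j+1}\ge Z_{j+1}$, it follows that $\mathrm{MV}(Z)\le C$ and $\alpha_j\le Ch$. Moreover, $\mu_j=\mathbb E(Y_{j+1}-Y_j|\mathcal F_j)$ vanishes for $t_j<t_*$. Hence
$$\sum_{j\ge1}\mathbb Ev_j\mu_j\le PG^\pi+C\delta,\qquad-\sum_{j\ge1}\mathbb E\alpha_jw_j\le C\sum_{j\ge1}h\,\mathbb Ew_j^- . \tag{3.2}$$

To bound the last sum we need a gradient estimate. Regard $u_j$ as a function of the state. Let $W_j(X_j)=\mathbb E(Y_j|\mathcal F_j)$ and
$$Q_j(x)=\mathbb EW_{j+1}(x+\sqrt h\xi)=u_j(x)+f(t_j,x).$$
We have $\sqrt h\,\nabla Q_j(x)=\mathbb E[\xi W_{j+1}(x+\sqrt h\xi)]$ and $W_j(X_j)=Q_j(X_j)-\mu_j$. By Bessel's inequality,
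$$h\,\mathbb E|\nabla Q_j(X_j)|^2\le\mathbb EW_{j+1}^2(X_{j+1})-\mathbb EQ_j^2(X_j)\le \mathbb EW_{j+1}^2(X_{j+1})-\mathbb EW_j^2(X_j)+2\Lambda\|\mu_j\|_1 .$$
Summing and using Lemma 3.1, we obtain
$$\sum_{j=1}^{L-1}h\,\mathbb E|\nabla u_j(X_j)|^2\le C. \tag{3.3}$$

The dates with $0<t_j<\delta$ contribute at most $C\delta$ to the last sum in (3.2). For $t_j\ge\delta$, there are three kinds of cubes.

On cubes not contained in $[-R\sqrt{t_j},R\sqrt{t_j}]^d$, we have $|x|_\infty\ge(R-1)\sqrt{t_j}$. Their total probability is at most $2d\delta$.

On any other cube outside $\mathcal A_j$, the function $f(t_j,\cdot)$ has a zero. There $w_j\ge-Z_j\ge-C\delta$.

On a cube $A\in\mathcal A_j$, the function $w_j$ coincides either with $0$ or with $u_j$. The density of $X_j$ varies on $A$ by a factor at most $\exp(CR\sqrt\delta)\le C$. Poincaré's inequality on $A$ therefore gives
$$\mathbb E[\mathbf 1_A(X_j)w_j^-]\le C\delta\,\mathbb E[\mathbf 1_A(X_j)|\nabla u_j(X_j)|]+\big(\mathbb E[\mathbf 1_A(X_j)w_j]\big)^- .$$
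Since $w_j=\mathbb E(Y_j-Z_j|\mathcal F_j)$, the lemma follows by summing over $A$ and $j$ and using (3.3). □

*Proof of Theorem 3.2* Each $\psi_j$ is nonnegative and constant on cubes. The versions of (2.2) and (2.3) for $\bar\pi$ show that $PG^{\bar\pi}\le0$ and that the last term in Lemma 3.2 vanishes. Finally, $U_0=\max(Z_0,\mathbb EU_1)$. □

### 3.3 Collapse of the cash flow form

Let $r,\sigma,K>0$ and $\nu=r/\sigma-\sigma/2$. In this subsection $d=1$ and
$$X_j=\nu t_j+B_{t_j},\qquad Z_j=e^{-rt_j}p(X_j),\qquad p(x)=K(1-e^{\sigma x})^+ .$$
This is the Black–Scholes put, started at the money. When $r=\sigma^2/2$, it is an instance of the model of Sect. 2. Constants now depend only on $r,\sigma,K$.

**Theorem 3.3** *Suppose that, at every date $1\le j\le L-1$ and on every cell $A=[k\delta,(k+1)\delta)\subset[-1,0)$, the recursion exercises exactly when $Z_j\ge\mathbb E(Z_{\tau_{j+1}}|X_j\in A)$. Elsewhere, let the decision be any measurable function of $(j,X_j)$. Then*
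$$\max(Z_0,\mathbb EZ_{\tau_1})\le C\Big(\delta+\frac1{\delta\sqrt L}\Big).$$

The true price is at least the European price, a positive constant. The reason for the collapse is that the payoff exceeds the cell average near the left end of a cell close to the strike. The resulting thin exercise region stops the paths before they get deeper into the money.

*Proof* We will fix successively a large $y_0$, a large $C_1\ge2$ and a small $\eta_0$. Let $\eta$ be the least multiple of $\delta$ with $\eta\ge C_1(\delta+\sqrt h/\delta)$. Since $Z\le K$, we may assume $\eta\le\eta_0$. Then $h$ is small and $s:=y_0\sqrt h\le\delta/4$. Put $A=[-\eta,-\eta+\delta)$ and $b=-\eta+s$, and define
$$\varphi(x)=\begin{cases}K(1-e^{\sigma x}),&x\le b,\\ p(b)\,e^{-2r(x-b)/\sigma},&x\ge b,\end{cases}\qquad \chi(x)=\sqrt h\,(1-e^{-|y|}),\qquad y=\frac{x-b}{\sqrt h}.$$
For small $\eta_0$ we have $\varphi'(b+)\ge p'(b)$. As $\varphi$ is convex and $p$ is concave on $[b,0]$, we get $\varphi\ge p$.

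Let $Tg(x)=e^{-rh}\mathbb Eg(x+\nu h+\sqrt h\xi)$. Each of the two expressions defining $\varphi$, extended to $\mathbb R$, satisfies $Tg\le g$. At a point $x'$ they differ by at most $C|x'-b|e^{C|x'-b|}$. A Gaussian tail estimate thus gives
$$T\varphi(x)\le\varphi(x)+C\sqrt h\,e^{-y^2/8}.$$
Since $\mathbb Ee^{\xi}>3/2$, we have $\mathbb Ee^{-|y+\nu\sqrt h+\xi|}\ge\frac32e^{-|y|}$ for large $|y|$ and small $h$. In that range $T\chi\le\chi-\frac12\sqrt he^{-|y|}$. We can therefore choose $y_0$ so that $\Phi=\varphi+\chi$ satisfies
$$T\Phi\le\Phi\ \text{ on }\{|x-b|\ge s\},\qquad T\Phi\le\varphi+C\sqrt h\ \text{ on }\mathbb R. \tag{3.4}$$

Let $W_j(x)=e^{rt_j}\mathbb E(Z_{\tau_j}|X_j=x)$. We prove by backward induction that $W_j\le\Phi$, starting from $W_L=p$. Assume $W_{j+1}\le\Phi$. If $|x-b|\ge s$, then $W_j(x)\le\max(p,T\Phi)(x)\le\Phi(x)$. It remains to show that the recursion exercises on $(b-s,b+s)\subset A$.

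On $A$ we have $\varphi\le p(b)+Cs$. On the right half of $A$ we have $\varphi\le p(b)-c\eta\delta$, because $p(b)\ge c\eta$. The density of $X_j$ is proportional to $e^{\nu x}e^{-x^2/2t_j}$, and the second factor increases on $A$. Hence the right half has conditional probability at least $c$, and (3.4) yields
$$\mathbb E\big(TW_{j+1}(X_j)\,\big|\,X_j\in A\big)\le p(b)+C\sqrt h-c\eta\delta .$$
On $(b-s,b+s)$ we have $p\ge p(b)-C\sqrt h$. Since $\eta\delta\ge C_1\sqrt h$, exercise occurs there if $C_1$ is large. This completes the induction.

Finally, $Z_0=0$ and $\mathbb EZ_{\tau_1}=TW_1(0)\le\varphi(0)+C\sqrt h\le C\eta$. □

## 4 The error of the Monte-Carlo procedure

### 4.1 The main result

We return to the setting of Sect. 2.

**Theorem 4.1** *Assume $A_1$, $A_2$ and $A_3$. There is a constant $C$, depending only on $d$ and $\Lambda$, such that for all $L\ge2$, $N\ge2$ and $0<\delta\le1/4$,*
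$$\mathbb E\big|U_0^{\delta,N}-U_0\big|+\mathbb E\big(U_0-\underline U_0^{\delta,N}\big)\le C\sqrt\delta+\Big(\frac{\log(LN)}{\delta}\Big)^{C}N^{-1/18}.$$

Together with (2.5), this has the following consequence.

**Corollary 4.1** *Under the same assumptions, let $0<\eta\le1/2$ and $\delta=\eta^2$. If $L\ge\eta^{-2}$ and $N\ge(\eta^{-1}\log L)^C$, then $U_0^{\delta,N}$ and $\underline U_0^{\delta,N}$ are both within $C\eta$ of $U^{\rm Am}$ in mean.*

The algorithm uses $O((N+m)L)$ operations. With $L$ of order $\eta^{-2}$, its cost is polynomial in $1/\eta$.

Throughout this section, $\varepsilon=N^{-1/18}$, and $\Xi$ denotes a deterministic quantity of the form $(\delta^{-1}\log(LN))^C$ which may change from line to line. In particular, $m$, $1/t_*$ and $\log L$ are at most $\Xi$. The left side in Theorem 4.1 is at most $2\Lambda$, so we may assume
$$N\ge(\delta^{-1}\log(LN))^{C_0} \tag{4.1}$$
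with $C_0=C_0(d,\Lambda)$ as large as we need. The lemmas below are stated under $A_1$–$A_3$ and (4.1).

Choose $\ell=C\sqrt{\log(LN)}$ so that the set of paths
$$\Omega_0=\{|X_j-X_i|\le\ell\sqrt{t_j-t_i}\ \text{ for all }0\le i<j\le L\}$$
satisfies $P\Omega_0^c\le(LN)^{-3}$. On $\Omega_0$ we have $|Z_j-Z_i|\le C\ell\sqrt{t_j-t_i}$. By (4.1), we may suppose that $2\varepsilon^2\le t_*/2$ and $2\ell\varepsilon\le\delta/100$.

We will use the following observation several times. Call a subset of $\mathbb R$ *$\rho$-thin* if it meets each interval of length $\delta/4$ in measure at most $\rho$. Let $\mathbf e_i$ be the $i$-th coordinate vector and let $E$ be an event depending on $(X_j)_{j\ge p}$, $p\ge1$. If, for every path $x$, the set $\{y:(x_j+y\mathbf e_i)_{j\ge p}\in E\}$ is $\rho$-thin, then
$$PE\le C\rho\,(\delta^{-1}+t_p^{-1/2}). \tag{4.2}$$
To see this, condition on the other coordinates and on the increments after date $p$, and integrate against the Gaussian density of $X_p^i$.

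A path in $\Omega_0$ which changes cube during $[p,q]$ must have $X_p$ within $\ell\sqrt{t_q-t_p}$ of a face. Hence (4.2) gives
$$P\big(\Omega_0\cap\{X\text{ visits more than one cube during }[p,q]\}\big)\le C\ell\sqrt{t_q-t_p}\,(\delta^{-1}+t_p^{-1/2}). \tag{4.3}$$

In view of Lemma 3.2, the main task is to estimate $(P-P_N)G^{\hat\pi}$. We use a dyadic decomposition of the kind which appears in the sewing lemma [9]. Let $\bar k=\lceil\log_2L\rceil$. For $1\le k\le\bar k$, a *triple of level $k$* is $I=(p,q,r)$ with
$$p\in\{0,2^k,2\cdot2^k,\dots\},\qquad q=p+2^{k-1}<L,\qquad r=(p+2^k)\wedge L .$$
Its *scale* is $a=2^kh\le2$. There are at most $3/a$ triples of level $k$, and $L-1$ triples in all. For a rule $\pi$, let $\gamma_j$ be the last stop in $[1,j]$, or $0$ if there is none, and put
$$D_I^\pi=(\Psi_{\gamma_{q-1}\vee p}-\Psi_q)(Z_{\tau_q\wedge r}-Z_q).$$
This depends on $\pi$ only through $(\pi_j)_{p\le j<r}$. We write $\emptyset$ for the rule which never stops before $L$.

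**Lemma 4.1** *For every rule, $G^\pi=\sum_I(D_I^\pi-D_I^\emptyset)$. For each triple $I$ of scale $a$, there is an event $\Omega_I$, not depending on $\pi$, such that*
$$P\Omega_I\le\Xi\sqrt a,\qquad |D_I^\pi|\,\mathbf 1_{\Omega_0}\le\Xi\sqrt a\,\mathbf 1_{\Omega_I}.$$

*Proof* Put $G_k^\pi=\sum_{j=0}^{L-1}\Psi_{\gamma_j\vee[j]_k}(Z_{j+1}-Z_j)$. The difference $Y_{j+1}-Y_j$ equals $Z_{\tau_{j+1}}-Z_j$ if $j$ is a stop, and zero otherwise. Since $\Psi_0=0$, it follows that $G^\pi_{\bar k}=G^\pi$. On the other hand, $G_0^\pi$ does not depend on $\pi$.

The $j$-th terms of $G_k^\pi$ and $G_{k-1}^\pi$ can differ only if $q\le j<\tau_q\wedge r$ for some triple of level $k$. In that case their weights are $\Psi_{\gamma_{q-1}\vee p}$ and $\Psi_q$. Thus $G_k^\pi-G_{k-1}^\pi$ is the sum of the $D_I^\pi$ of level $k$. Summing over $k$ and subtracting the same identity for $G^\emptyset=0$ proves the first assertion.

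Take $\Omega_I=\Omega_0\cap\{\Psi\text{ is not constant on }[p,q]\}$. The bound on $D_I^\pi$ is then clear. If $k>k_*$, then $a>t_*/2$ and the bound on $P\Omega_I$ is trivial. If $k\le k_*$, the functions $\psi_j$, $p\le j\le q$, coincide, and they vanish unless $t_p\ge t_*/2$. The bound then follows from (4.3). □

### 4.2 Estimates which are uniform over all rules

We first show that, for most paths, the first and last stops in a time window are nearly determined by a coarse description of the rule.

Let $h\le a\le2$, and consider a window of at most $a/h$ consecutive dates in $[0,L)$. Its *blocks* are its nonempty intersections with the dyadic intervals of length $2^{k'}$, where $2^{k'}$ is the largest power of two not exceeding $\max(1,\varepsilon^2a/h)$. Its *sub-blocks* are defined in the same way with $\varepsilon^6$ in place of $\varepsilon^2$. There are at most $4\varepsilon^{-2}$ blocks and $4\varepsilon^{-6}$ sub-blocks. Two dates differ in time by at most $\varepsilon^2a$ within a block, and by at most $\varepsilon^6a$ within a sub-block. Since $k'\le k_*$, the function $\psi_j$ is the same for all $j$ in a block.

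The *pattern* of a rule $\pi$ in the window is the set of pairs $(J',A)$ such that $J'$ is a sub-block and $A\in\pi_j$ for some $j\in J'$. The logarithm of the number of patterns is at most $\Xi\varepsilon^{-6}$.

**Lemma 4.2** *For each pattern there is an event $E$, with $PE\le\Xi\varepsilon\sqrt a$, which has the following property. For a path in $\Omega_0\setminus E$, all rules with this pattern give the same set of blocks containing a stop. If this set is nonempty, they also give the same cube for the last stop in the window.*

*Proof* Put $\rho=\ell\varepsilon^3\sqrt a$ and $\rho'=\ell\varepsilon\sqrt a$, so that $\rho\le\rho'\le\delta/100$. Any block involved in the pattern lies after time $t_*/2$. Hence (4.2) will always apply with $\delta^{-1}+t_p^{-1/2}\le\Xi$.

For a sub-block $J'$, let $X_{J'}$ be the position at its first date. For a cube $A$ with centre $z_A$ and $0\le i\le d$, let
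$$A^{(i)}=\{x:\ |x^l-z_A^l|<\delta/2-\rho\ \text{ for }l\le i,\quad|x^l-z_A^l|\le\delta/2+\rho\ \text{ for }l>i\}.$$
For a block $J$, let $H_i(J,A)$ be the event that $X_{J'}\in A^{(i)}$ for some $J'\subset J$ with $(J',A)$ in the pattern. These events decrease with $i$. On $\Omega_0$, for every rule with the given pattern,
$$H_d(J,A)\subset\{\text{there is a stop in }A\text{ during }J\}\subset H_0(J,A). \tag{4.4}$$

Let $E'$ be the union of the events $H_{i-1}(J,A)\setminus H_i(J,A)$. Fix one of them and shift a given path by $y\mathbf e_i$. The constraints on the other coordinates are unaffected and are the same in $A^{(i-1)}$ and $A^{(i)}$. So the shifted path belongs to the event only if
$$\delta/2-\rho\le\operatorname{dist}(y,F)\le\delta/2+\rho,$$
where $F$ is a finite set not depending on $y$. An interval of length $\delta/4$ containing such a $y$ does not meet $F$. On this interval, $\operatorname{dist}(\cdot,F)$ has at most two affine pieces, of slopes $\pm1$. The set of such $y$ is therefore $4\rho$-thin, and
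$$PE'\le4\varepsilon^{-2}md\cdot\Xi\rho\le\Xi\varepsilon\sqrt a .$$

Call a pair $(J,A)$ *certain* if $H_d(J,A)$ holds. On $\Omega_0\setminus E'$, (4.4) shows that there is a stop in $A$ during $J$ exactly when $(J,A)$ is certain. This proves the assertion about blocks. Let $J^*$ be the last block occurring in a certain pair. The cube of the last stop is also determined, unless two cubes are certain in $J^*$.

Let $E_i$ be the event that $J^*$ exists, that the path has diameter at most $\rho'$ during $J^*$, and that two cubes with different $i$-th sides are certain in $J^*$. We show that the set of $y$ for which the shift of a given path by $y\mathbf e_i$ belongs to $E_i$ is $2\rho'$-thin.

Suppose that $y,y'$ belong to this set and $2\rho'<|y-y'|\le\delta/4$. Name them so that $J=J^*(y)$ is not earlier than $J^*(y')$. We treat the case $y'>y$, the other being symmetric. For the shift $y$, there is $z\in\delta\mathbb Z$ such that the $i$-th coordinate stays within $\rho'$ of $z$ during $J$. One of the certain cubes, say $A$, has $i$-th side $[z,z+\delta)$. For the shift $y'$, the $i$-th coordinate stays in $(z+\rho,z+\delta-\rho)$ during $J$, and the other coordinates are unchanged. Thus $(J,A)$ is still certain, which forces $J^*(y')=J$. But all cubes visited during $J$ now have the same $i$-th side, a contradiction.

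Hence $PE_i\le\Xi\rho'$, and we take $E=E'\cup E_1\cup\dots\cup E_d$. □

We recall a consequence of Bernstein's inequality ([15], Lemma 19.33). If $\mathcal C$ is a finite class of functionals with $|F|\le\beta$ and $PF^2\le s^2$, and $H=\log(1+|\mathcal C|)$, then
$$\mathbb E\max_{F\in\mathcal C}|(P-P_N)F|\le C\big(s\sqrt{H/N}+\beta H/N\big). \tag{4.5}$$

**Lemma 4.3** *For a triple $I$ of scale $a\ge\varepsilon^{20}$,*
$$\mathbb E\max_\pi|(P-P_N)D_I^\pi|\le\Xi\,a\,\varepsilon. \tag{4.6}$$
*Moreover,*
$$\mathbb E\max_\pi|(P-P_N)Y_1^\pi|+\mathbb E\max_{\pi,\,j,\,A\in\mathcal A_j}\big|(P-P_N)[\mathbf 1_A(X_j)(Y_j^\pi-Z_j)]\big|\le\Xi\varepsilon. \tag{4.7}$$

*Proof* Paths outside $\Omega_0$ contribute at most $C(LN)^{-3}$, which is negligible since $a\ge1/L$. We therefore multiply all functionals by $\mathbf 1_{\Omega_0}$.

Group the rules according to their patterns in the two windows $[p,q)$ and $[q,r)$. In each group, choose a representative $\pi^0$, and let $E$ be the union of the two events of Lemma 4.2. On $\Omega_0\setminus E$, the first factor of $D_I^\pi$ is constant over the group, and the second varies by at most $C\ell\varepsilon\sqrt a$. Hence, for $\pi$ in the group,
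$$|D_I^\pi-D_I^{\pi^0}|\mathbf 1_{\Omega_0}\le F^0:=\Xi\sqrt a\,(\varepsilon\mathbf 1_{\Omega_I}+\mathbf 1_E),\qquad PF^0\le\Xi a\varepsilon .$$
It follows that
$$|(P-P_N)(D_I^\pi\mathbf 1_{\Omega_0})|\le|(P-P_N)(D_I^{\pi^0}\mathbf 1_{\Omega_0})|+|(P-P_N)F^0|+2PF^0 .$$
We apply (4.5) to the functionals $D_I^{\pi^0}\mathbf 1_{\Omega_0}$ and $F^0$ of all the groups. Here $\beta\le\Xi a^{1/2}$, $s^2\le\Xi a^{3/2}$ and $H/N\le\Xi\varepsilon^{12}$. The resulting bound is $\Xi(a^{3/4}\varepsilon^6+a^{1/2}\varepsilon^{12})$, which is at most $\Xi a\varepsilon$ when $a\ge\varepsilon^{20}$. This proves (4.6).

For (4.7), use the window $[j,L)$ with $a=1$. On $\Omega_0$, the variable $Y_j^\pi$ varies over a group by at most $\Xi(\varepsilon+\mathbf 1_E)$, whose mean is at most $\Xi\varepsilon$. Including the choice of $j$ and $A$, we still have $H/N\le\Xi\varepsilon^{12}$. The same argument applies, with $\beta,s\le\Xi$. □

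### 4.3 Sparsity of the exercise dates

For scales below $\varepsilon^{20}$ we use the definition of $\hat\pi$. Call a triple *active* if $\hat\pi_j$ is nonempty for some $p\le j<r$. If $I$ is not active, then $D_I^{\hat\pi}=D_I^\emptyset$.

**Lemma 4.4** *If $a=2^kh<\varepsilon^{20}$, the expected number of active triples of level $k$ is at most $\Xi\sqrt{N/a}$.*

**Remark 4.1** Between two dates at which the algorithm exercises in a cube, the total payoff of the paths in that cube cannot increase, apart from a correction due to paths which cross its boundary. Yet this total fluctuates by about $\sqrt{Na}$ in time $a$. The two facts are compatible only if such dates are rare. There is an analogy with the theorem of Balka and Peres [1] that Brownian motion has bounded variation only on sets of dimension at most $1/2$. We do not use that theorem, but rely on the fact that the algorithm is adapted in reversed time.

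We first control the boundary correction. Call an interval of dates $[p,q]$ a *crossing interval* of a path if the path visits more than one cube during it. Let $\mathcal V$ be the maximum of $\sum|Z_q-Z_p|$ over all families of crossing intervals with disjoint interiors.

**Lemma 4.5** *We have $P\mathcal V\le\Xi$.*

*Proof* Since $\mathcal V\le\Lambda L$, we may restrict to $\Omega_0$. Fix $0\le l\le\bar k$, put $b=2^lh$, and consider the intervals of a family which satisfy $2^{l-1}<q-p\le2^l$. Each contributes at most $C\ell\sqrt b$. Each contains a step at which the path changes cube, and we assign it to the interval $[i2^l,(i+1)2^l\wedge L]$ containing that step. At most three intervals are assigned to the same $i$.

By (4.3), the expected number of $i$ for which a change of cube occurs, on $\Omega_0$, is at most
$$1+\sum_{1\le i\le1/b}C\ell\sqrt b\,\big(\delta^{-1}+(ib)^{-1/2}\big)\le\frac{C\ell}{\delta\sqrt b}.$$
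Each value of $l$ thus contributes at most $C\ell^2/\delta$ to $P\mathcal V$. □

*Proof of Lemma 4.4* Fix one of the cubes $A$ used by the algorithm. Let $s_1$ be the largest $j$ with $A\in\hat\pi_j$, and let $s_{i+1}$ be the largest such $j$ with $j\le s_i-2^k$. When there is no such date, the value is $0$. Let $M$ be the number of positive $s_i$. The dates with $A\in\hat\pi_j$ are covered by the intervals $(s_i-2^k,s_i]$, $i\le M$, so they make at most $2M$ triples of level $k$ active. It suffices to prove that $\mathbb EM\le\Xi\sqrt{N/a}$.

For $i\le M$ we have $t_{s_i}\ge t_*\ge2a$, and we define
$$x_i=\sum_{n=1}^N\mathbf 1_A(X_{s_i}^{(n)})\big(Z_{s_i}^{(n)}-Z^{(n)}_{s_{i+1}}\big),\qquad x_i'=\sum_{n=1}^N\mathbf 1_A(X_{s_i}^{(n)})\big(Z_{s_i}^{(n)}-Z^{(n)}_{s_i-2^k}\big).$$
Both are set to zero for $i>M$.

*Step 1: $\mathbb E\sum_ix_i^+\le\Xi N$.* Let $i<M$, so that $A$ belongs to both $\hat\pi_{s_i}$ and $\hat\pi_{s_{i+1}}$. By (2.2),
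$$y_i:=\sum_{n=1}^N\ \sum_{s_{i+1}\le j<s_i}\mathbf 1_A(X_j^{(n)})\big(Y_{j+1}^{(n)}-Y_j^{(n)}\big)\le0 .$$
We compare the contributions of one path to $x_i$ and to $y_i$.

List the stops of this path in $[s_{i+1},s_i)$. A *run* is a maximal sequence of successive entries of the list at which the path is in $A$. By telescoping, a run contributes $Z_q-Z_p$ to $y_i$, where $p$ is its first date and $q$ is the stop following its last date. These intervals $[p,q]$ have disjoint interiors, over all runs and all $i$. We discard the runs for which $[p,q]$ is a crossing interval. Their contributions add up, in absolute value, to at most $\mathcal V$.

For a remaining run, the path stays in $A$ during $[p,q]$. Maximality gives $q\ge s_i$. The path is then in $A$ at date $s_i$, so $s_i$ is a stop and $q=s_i$. In particular, at most one run remains. If $X_{s_i}\notin A$, none remains, and the path contributes nothing to $x_i$.

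If $X_{s_i}\in A$, let $p$ be the first date of the remaining run, or $p=s_i$ if there is none. The contribution to $x_i$ minus the remaining contribution to $y_i$ is $Z_p-Z_{s_{i+1}}$. If $[s_{i+1},p]$ is not a crossing interval, the path stays in $A$ throughout $[s_{i+1},s_i]$. Its stops then form a single run starting at $s_{i+1}$, so that $p=s_{i+1}$ and the difference vanishes. These differences therefore also add up, in absolute value, to at most $\mathcal V$.

We have shown that $\sum_{i<M}|x_i-y_i|\le2NP_N\mathcal V$. Since $y_i\le0$ and $|x_M|\le\Lambda N$, the claim follows from Lemma 4.5.

*Step 2: $\mathbb E\sum_i|x_i'|\le\Xi N$.* Put $\beta_j=\mathbb E(Z_{j+1}-Z_j|X_{j+1})$. Given $X_{j+1}=x$, the variable $X_j$ has the law of $\lambda x+\sqrt{\lambda h}\,\xi$ with $\lambda=j/(j+1)$. By $A_1$ and (2.4),
$$\beta_j\le C\Big(h+\frac{|X_{j+1}|+\sqrt h}{j+1}\Big).$$
Hence $\sum_j\mathbb E\beta_j^+\le C$. As $\sum_j\mathbb E\beta_j\ge-\Lambda$, we obtain $\sum_j\mathbb E|\beta_j|\le C$.

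Let $\mathcal H_j=\sigma(X_l^{(n)}:l\ge j,\ n\le N)$. Since $\hat\pi_j$ is $\mathcal H_j$-measurable, the $s_i$ are stopping times of this reversed filtration. The variables $Z_{j+1}^{(n)}-Z_j^{(n)}-\beta_j^{(n)}$ are $\mathcal H_j$-measurable and centered given $\mathcal H_{j+1}$.

Define $\tilde x_i$ and $\tilde x_i'$ by substituting these variables for the one-step increments of $Z^{(n)}$ in $x_i$ and $x_i'$. The ranges of dates are disjoint as $i$ varies, so
$$\mathbb E\sum_i\big(|x_i-\tilde x_i|+|x_i'-\tilde x_i'|\big)\le CN .$$
Optional sampling gives $\mathbb E\tilde x_i=0$ and $\tilde x_i'=\mathbb E(\tilde x_i|\mathcal H_{(s_i-2^k)^+})$. Therefore $\mathbb E|\tilde x_i'|\le\mathbb E|\tilde x_i|=2\mathbb E\tilde x_i^+$. The claim follows by summing over $i$ and using Step 1.

*Step 3: a lower bound for $\mathbb E\sum_i|x_i'|$.* Let $j$ be a date with $A\in\mathcal A_j$, and now put $\lambda=1-a/t_j\in[1/2,1)$. Given $X_j=x$, the variable $Z_{j-2^k}$ has the law of
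$$\zeta(x,\xi)=f\big(t_j-a,\lambda x+\sqrt{\lambda a}\,\xi\big).$$
Let $\kappa_j(x)=\mathbb E|\zeta(x,\xi)-\zeta(x,\xi')|\le C\sqrt a$. On $\{s_i=j\}$, the terms of $x_i'$ are independent given $\mathcal H_j$. Symmetrization, Khintchine's inequality and the bound $(\sum_nb_n^2)^{1/2}\ge N^{-1/2}\sum_n|b_n|$ give
$$\mathbb E(|x_i'|\,|\,\mathcal H_j)\ge c\sqrt N\,P_N[(\mathbf 1_A\kappa_j)(X_j)]\qquad\text{on }\{s_i=j\}. \tag{4.8}$$

To bound $\kappa_j$ from below, consider the $\Lambda$-Lipschitz function $F(x)=\mathbb E\zeta(x,\xi)$. Gaussian integration by parts gives
$$\nabla F(x)=\sqrt{\lambda/a}\ \mathbb E\big[\xi\,(\zeta(x,\xi)-\zeta(x,\xi'))\big].$$
Since $|\zeta(x,\xi)-\zeta(x,\xi')|\le\Lambda\sqrt a|\xi-\xi'|$, the Cauchy–Schwarz inequality yields $\kappa_j\ge c\sqrt a\,|\nabla F|^2$.

On $A$ we have $|F-f(t_j,\cdot)|\le CR\sqrt a$. By $A_3$, the oscillation of $f(t_j,\cdot)$ on $A$ is at least $\delta^C$. In view of (4.1) and $a<\varepsilon^{20}$, the same holds for $F$ with a larger $C$. As $F$ is Lipschitz, it differs from its mean on $A$ by at least $\delta^C$ on a subset of volume at least $\delta^C$. Poincaré's inequality then gives $\int_A|\nabla F|^2\ge\delta^C$. The density of $X_j$ on $A$ is at least $ce^{-dR^2/2}\ge\delta^C$. We conclude that
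$$P[(\mathbf 1_A\kappa_j)(X_j)]\ge2\theta\sqrt a,\qquad\theta=\delta^C .$$

Call $j$ exceptional if $P_N[(\mathbf 1_A\kappa_j)(X_j)]<\theta\sqrt a$. By Hoeffding's inequality and (4.1), this has probability at most $\exp(-cN\theta^2)\le1/L$. The expected number of exceptional dates is thus at most one. The positive $s_i$ being distinct, (4.8) gives
$$\mathbb E\sum_i|x_i'|\ge c\,\theta\sqrt{Na}\,(\mathbb EM-1).$$
Comparing with Step 2, we obtain $\mathbb EM\le\Xi\sqrt{N/a}$. □

*Proof of Theorem 4.1* We first show that
$$\mathbb E|(P-P_N)G^{\hat\pi}|\le\Xi\varepsilon. \tag{4.9}$$
We use Lemma 4.1 and treat each of the $\bar k\le\Xi$ levels separately. If $a\ge\varepsilon^{20}$, the level has at most $3/a$ triples, and its contribution is at most $\Xi\varepsilon$ by (4.6).

Suppose that $a<\varepsilon^{20}$. By Bernstein's inequality and a union bound, with probability at least $1-(LN)^{-3}$ all triples of the level satisfy
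$$P_N\Omega_I\le2P\Omega_I+C\log(LN)/N\le\Xi(\sqrt a+1/N).$$
Since $|D_I^\pi|\le\Lambda^2$, the complementary event and the paths outside $\Omega_0$ contribute at most $CL(LN)^{-3}$ in expectation. Apart from these, only active triples contribute, and each contributes at most $\Xi\sqrt a(\sqrt a+1/N)$. By Lemma 4.4, the expected total is at most
$$\Xi\sqrt{N/a}\cdot\sqrt a\,(\sqrt a+1/N)=\Xi\big(\sqrt{Na}+N^{-1/2}\big)\le\Xi\varepsilon,$$
because $N=\varepsilon^{-18}$. This proves (4.9).

Lemma 3.2 holds for every rule, so it applies to each realization of $\hat\pi$. By (2.2), $P_NG^{\hat\pi}\le0$, and hence $PG^{\hat\pi}\le|(P-P_N)G^{\hat\pi}|$. By (2.3), for $A\in\mathcal A_j$,
$$\big(P[\mathbf 1_A(X_j)(Y_j^{\hat\pi}-Z_j)]\big)^-\le\big|(P-P_N)[\mathbf 1_A(X_j)(Y_j^{\hat\pi}-Z_j)]\big| .$$
Let $e=\mathbb EU_1-PY_1^{\hat\pi}\ge0$. From (4.7) and (4.9) we get $\mathbb Ee^2\le C\delta+\Xi\varepsilon$. Since $\sqrt{x+y}\le\sqrt x+y/\sqrt x$, it follows that
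$$\mathbb Ee\le C\sqrt\delta+\Xi\varepsilon .$$
Finally,
$$|U_0^{\delta,N}-U_0|\le e+|(P-P_N)Y_1^{\hat\pi}|,\qquad|U_0^{\delta,N}-\underline U_0^{\delta,N}|\le|(P-P_N)Y_1^{\hat\pi}| .$$
A last application of (4.7) completes the proof. □
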